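\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\lin}{\mathrm{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\ptr}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{\bf Mixed Ancillas and Key Reuse beyond the Birthday Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak and Sen showed that a perfectly decryptable encryption of a quantum
state consists of appending a possibly mixed ancilla and applying a
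unitary, both selected by the classical key. We determine how large this
ancilla has to be if a stateless sender uses one key for $t\ge2$ messages.
For $d$-dimensional messages and an $r$-dimensional ancilla, the least
possible advantage of an unbounded, adaptive chosen-plaintext adversary,
in the real-or-random sense, is $\Theta(\min\{1,t/r\})$. More precisely,
it is
\[
(1+o(1))\,\erf\Bigl(\frac{t}{4r}\sqrt{1-d^{-2}}\Bigr)
\]
as $t\to\infty$, uniformly in $d\ge2$ and $r\ge1$.

Thus $\log t+\log(1/\eps)\pm O(1)$ ancilla qubits are necessary and
sufficient for advantage $\eps\le1/4$, whereas a public classical nonce
needs $2\log t+\log(1/\eps)-O(1)$ bits. For $n$-qubit messages, this
ancilla length is attained by a non-explicit scheme with
$2nt+O(\log(nt/\eps))$ bits of key, which is optimal up to the
logarithmic term.
\end{abstract}

\section{Introduction}

To encrypt a quantum state with a classical key $k$, Alice applies a
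quantum operation $E_k$ that Bob can undo with another quantum operation.
Such operations are called \emph{invertible}. Nayak and Sen~\cite{NS}
proved that they all have the form
\begin{equation}\label{eq-form}
E_k(\rho)=U_k(\rho\otimes\omega_k)U_k^\dagger ,
\end{equation}
where the ancilla $\omega_k$ may be mixed and may vary with the key. They
went on to show that this freedom saves no key. Perfect encryption of $n$
qubits still takes $2n$ bits, as in the models of
Refs.~\cite{AMTW,BR}, and the quantum one-time pad meets this bound with
no ancilla at all.

The ancilla does matter once a key is used twice, and the second
characterization in their paper, which they credit to Tyson, shows why. An
invertible operation preserves inner products up to a positive
factor~\cite[Theorem~2.2]{NS}:
$\Tr(E_k(\rho)E_k(\rho'))=c\,\Tr(\rho\rho')$. By~(\ref{eq-form}) the factor
is $c=\Tr\omega_k^2$. A swap test on two ciphertexts therefore says
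something about the two messages, however long the key is, and only a
highly mixed ancilla can weaken this signal. Here we ask what an ancilla
of a given size can achieve. \emph{Among all schemes with an
$r$-dimensional ancilla, how little can $t$ messages under one key leak?}
Throughout, decryption is perfect and Alice is stateless, that is, she
applies the same operation $E_k$ to every message. (A sender with a
counter could simply use a fresh pad each time.) The adversary has
unlimited computing power and chooses the quantum messages adaptively.

The usual way to reuse a key is to attach a random classical nonce and to
derive a pad from the nonce and the key~\cite{ABFGSS}. With $r$ possible
nonces, such a scheme leaks a constant amount after about $\sqrt r$
messages, when a nonce repeats. We show that this birthday bound does not
apply to general invertible operations. The optimal leakage is of order
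$\min\{1,t/r\}$. We find it exactly for $t=2$, and up to a factor $1+o(1)$
for large $t$, uniformly in the other parameters
(Theorem~\ref{thm-main}). In both cases it is attained by a maximally
mixed ancilla and a Haar random unitary (Section~\ref{sec-upper}). The
matching attacks are non-adaptive and work against every scheme
(Section~\ref{sec-lower}). So, to leading order, Alice gains nothing from
a key-dependent ancilla, and the adversary gains nothing from adaptivity
against the Haar scheme. In Section~\ref{sec-key} we show that the
shortest ciphertexts are compatible with nearly the shortest keys.

Gagliardoni, H\"ulsing and Schaffner~\cite{GHS} showed that, for classical
ciphers queried in superposition, a strong form of chosen-plaintext
security forces the cipher to expand its messages. The work closest to
ours is that of Haug, Bansal, Mok, Koh and Bharti~\cite{HBMKB}. They
proposed appending maximally mixed qubits and applying a pseudorandom
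unitary, so the construction analyzed in Section~\ref{sec-upper} is an
idealized form of theirs. They prove security against non-adaptive attacks
on polynomially many messages when the number of mixed qubits is
superlogarithmic, and they leave adaptive attacks open. The path-recording
method of Ma and Huang~\cite{MH} handles adaptive queries to a Haar random
unitary with an error of order $t^2$ divided by the dimension, which for
short messages is again the birthday bound. Key reuse on identical copies
of one message, where perfect secrecy is possible, is studied in
Refs.~\cite{BGS,ISW}. We are not aware of earlier work that determines the
optimal dependence on the ancilla, even up to a constant factor.

The reason to expect $t/r$ comes from state testing. Childs, Harrow and
Wocjan~\cite{CHW} showed that $\Theta(r)$ copies, rather than
$\Theta(\sqrt r)$, are needed to tell whether a state is maximally mixed
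on an unknown subspace of dimension $r$ or of dimension $2r$; see also
O'Donnell and Wright~\cite{OW}. Our attack uses an average of swap
operators, as do the tests of Ref.~\cite{BOW}. Its Gaussian limit is a
variant of Kerov's central limit theorem~\cite{Kerov,Meliot}, which we
prove by counting graphs in the manner of Hora~\cite{Hora}. These results
on testing concern copies of a fixed state. Adaptive lower bounds for
testing the completely depolarizing channel appear in Ref.~\cite{GJD}, but
the hard channels there measure their input and cannot be decrypted. The
main new step below is a limit theorem for the likelihood ratio of an
invertible operation that holds against an adversary who feeds parts of
earlier ciphertexts into later queries.

\section{The leakage of a reused key}\label{sec-main}

We write $\lin(\mathcal H)$ for the linear operators on $\mathcal H$, and
$\Phi_d$ for the density matrix of $d^{-1/2}\sum_a|a\rangle|a\rangle$. The
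symbol $\log$ denotes the logarithm to base $2$, and $x_+=\max\{x,0\}$.

A \emph{$(d,r)$-scheme} is a probability distribution over invertible
quantum operations $E_k:\lin(\CC^d)\to\lin(\CC^q)$, where
$\lfloor q/d\rfloor\le r$. We allow a continuous key for now. By
Ref.~\cite[Theorem~2.1]{NS}, each $E_k$ has the form~(\ref{eq-form}),
where $\omega_k$ is a state on $\CC^{\lfloor q/d\rfloor}$ and $U_k$ is an
isometry into $\CC^q$. In particular $\Tr\omega_k^2\ge1/r$.

An adversary makes $t$ queries, one after another. In each she hands over
a $d$-dimensional register and receives a $q$-dimensional one. She may
apply any operations to her quantum memory between queries, and in the end
she accepts or rejects. The key is drawn once. In the \emph{real}
experiment every query is answered by $E_k$. In the \emph{blank}
experiment the submitted register is discarded and the answer is
$E_k(\II/d)$. This is the quantum form of real-or-random
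security~\cite{BDJR}. The \emph{advantage} of the adversary is her
acceptance probability in the real experiment minus that in the blank one.
The \emph{leakage} of a scheme is the supremum of the advantage, and
$\eps(d,r,t)$ is the infimum of the leakage over all $(d,r)$-schemes. For
$t=1$, leakage zero is the same as perfect encryption.

The \emph{Haar scheme} is $E_U(\rho)=U(\rho\otimes\II/r)U^\dagger$, where
$U$ is a Haar random unitary on $\CC^{dr}$.

\begin{theorem}\label{thm-main}
Let $d\ge2$, $r\ge1$ and $t\ge2$ be integers.
\begin{enumerate}
\item[(i)] $\eps(d,r,2)=(d+1)/(2dr)$.
\item[(ii)] $c_0\min\{1,t/r\}\le\eps(d,r,t)\le2t/r$, for an absolute
constant $c_0>0$.
\item[(iii)] As $t\to\infty$, uniformly in $d$ and $r$,
\[
\eps(d,r,t)=(1+o(1))\,\erf\Bigl(\frac{t}{4r}\sqrt{1-d^{-2}}\Bigr).
\]
\end{enumerate}
The upper bounds hold for the Haar scheme. The lower bounds are achieved
by non-adaptive adversaries, and hold for every scheme of the
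form~(\ref{eq-form}) with $\Tr\omega_k^2\ge1/r$ for all $k$, whatever the
dimension of its ciphertexts.
\end{theorem}

The error in (iii) is relative, so the formula also covers very small
leakage. For $t\ll r$ it reads $\eps\sim t\sqrt{1-d^{-2}}/(2\sqrt\pi\,r)$.
Note that Alice may prepare $\II/r$ by choosing a basis state at random.
When $\sqrt r\ll t\ll r$ she repeats her choice many times, and yet the
scheme remains secure.

The next two sections prove the theorem. Both use the following notation,
in which $G$ is a standard normal random variable:
\[
\sigma^2=\binom t2(1-d^{-2}),\qquad s=\frac\sigma r,\qquad
\psi(s)=\Pr[\,|G|\le s/2\,]=\erf(s/\sqrt8).
\]
The function $\psi$ is increasing and concave on $[0,\infty)$, with
$\psi(0)=0$ and $\psi'(0)=1/\sqrt{2\pi}$. The number $s/\sqrt8$ is
$\sqrt{1-1/t}$ times the argument of $\erf$ in (iii). By concavity, (iii)
is therefore equivalent to $\eps(d,r,t)=(1+o(1))\psi(s)$.

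Both sections also use registers $A_1,\dots,A_t$ of dimension $d$ and
registers $B_1,\dots,B_t$ of the dimension of a ciphertext. A permutation
$\pi\in\Sym_t$ acts on the former as $\pi_A$ and on the latter as $\pi_B$.
For the transposition $(i\,j)$ we denote these operators by $a_{ij}$ and
$b_{ij}$. We write $|\pi|$ for $t$ minus the number of cycles of $\pi$, so
that $\Tr\pi_A=d^{\,t-|\pi|}$.

\section{Security of the Haar scheme}\label{sec-upper}

Let $D=dr$ be the dimension of a ciphertext, and let $\ptr_j$ be $1/D$
times the partial trace over $B_j$. For a quantum operation
$E:\lin(\CC^d)\to\lin(\CC^D)$ put
\[
C(E)=dD\,\bigl[(\mathrm{id}\otimes E)(\Phi_d)\bigr]^{\mathsf T}
    =D\sum_{a,b}\ketbra ba\otimes E(\ketbra ab)^{\mathsf T}.
\]
We first replace the adversary by a state. This is a form of the standard
representation of quantum strategies~\cite{GW,CDP}.

\begin{lemma}\label{lem-state}
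For every adversary there are a state $\tau$ on $A_1B_1\cdots A_tB_t$ and
an operator $0\le\tau^+\le\tau$ with the following properties, where
$\av O=\Tr(\tau O)$. If the queries are answered by $E$, she accepts with
probability $\Tr(\tau^+C(E)^{\otimes t})$, and
$\av{C(E)^{\otimes t}}=1$. Moreover,
\begin{equation}\label{eq-causal}
\av O=\av{\ptr_jO}\qquad\text{for every operator $O$ on
$A_1B_1\cdots A_jB_j$.}
\end{equation}
\end{lemma}

\begin{proof}
Answer the $j$th query as follows. Store the submitted register as $A_j$,
prepare $\Phi_D$, return one half of it, and store the other half as
$B_j$. Let $\tau$ be the final state of the stored registers, and $\tau^+$
the subnormalized part of it on which the adversary accepts. Just after
the $j$th query, $B_j$ is maximally mixed and independent of the other
stored registers. Later steps do not change the marginal on these
registers, which gives~(\ref{eq-causal}).

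For every input $\rho$ we have
$\Tr_{A_jB_j}[C(E)(\rho\otimes\Phi_D)]=E(\rho)$. So multiplying by $C(E)$
on $A_jB_j$ and tracing out these registers, which commutes with all later
steps, turns the $j$th answer into an application of $E$. Doing this for
every $j$ proves the remaining claims.
\end{proof}

We use the following facts about the Jucys--Murphy elements
$J_j=\sum_{i<j}(i\,j)$ in a unitary representation of
$\Sym_t$~\cite{Jucys,OV}. They are commuting Hermitian operators with
$\|J_j\|<t$. Any symmetric function of $J_1,\dots,J_j$ commutes with
$\Sym_j$. Each joint eigenvalue of $(J_1,\dots,J_t)$ lists the contents
(column minus row) of the boxes of a Young diagram, so its entries fill an
interval of integers containing $0$. On $(\CC^D)^{\otimes t}$ only diagrams
with at most $D$ rows occur, so there $J_j\ge1-D$. Finally,
\begin{equation}\label{eq-jucys}
\prod_{j=1}^t(1+J_j/x)=\sum_{\pi\in\Sym_t}x^{-|\pi|}\pi .
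\end{equation}
We need these elements in three representations:
\[
X_j=\sum_{i<j}a_{ij}b_{ij},\qquad Y_j=\sum_{i<j}b_{ij},\qquad
Z_j=\sum_{i<j}a_{ij}.
\]
In general $X_j$ commutes with neither $Y_j$ nor $Z_j$. However, a
symmetric function of $Y_1,\dots,Y_j$, or of $Z_1,\dots,Z_j$, commutes
with $\pi_A$ and $\pi_B$ for all $\pi\in\Sym_j$. Hence, for a fixed $j$,
the symmetric functions of the three families all commute with one
another. We regard commuting Hermitian operators as random variables, with
their joint distribution in the state $\tau$.

The next lemma identifies the likelihood ratio of the two experiments. Its
proof is the usual computation of a Haar twirl~\cite{CS,Novak}.

\begin{lemma}\label{lem-L}
The operator $L=\EE_U\,C(E_U)^{\otimes t}$ is positive semi-definite,
satisfies $\av L=1$, and equals
\begin{equation}\label{eq-L}
L=\prod_{j=1}^t(1+X_j/r)\;\prod_{j=1}^t(1+Y_j/D)^{-1}.
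\end{equation}
The advantage against the Haar scheme is at most
$\frac12\av{|L-1|}=\av{(1-L)_+}$.
\end{lemma}

\begin{proof}
The first two claims follow from the definition and
Lemma~\ref{lem-state}. Since $\bar U$ is also Haar distributed, $L$ is the
twirl of $O_0=(dD)^t(\Phi_d\otimes\II/r)^{\otimes t}$ by $U^{\otimes t}$
on the $B$ registers. Consider
\[
\Psi(O)=D^{-t}\sum_\pi\Tr_B(O\pi_B^{-1})\otimes\pi_B,\qquad
W=\sum_\pi D^{-|\pi|}\pi_B .
\]
Twirling $O$ does not change $\Psi(O)$. If $O$ is an operator on the $A$
registers times a permutation of the $B$ registers, then $\Psi(O)=WO$. By
Schur--Weyl duality $L$ is a sum of such operators. Hence
\[
WL=\Psi(L)=\Psi(O_0)=\sum_\pi r^{-|\pi|}\pi_A\pi_B,
\]
where we used
$\Tr_B[(\Phi_d\otimes\II/r)^{\otimes t}\pi_B^{-1}]=d^{-t}r^{-|\pi|}\pi_A$.
Now~(\ref{eq-L}) follows from~(\ref{eq-jucys}), as $1+Y_j/D>0$.

The blank experiment answers every query with $\II/D$, and this operation
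has $C(E)=\II$. So the advantage is $\Tr\tau^+(L-1)$. Put
$\tau^-=\tau-\tau^+\ge0$. Since $\av{L-1}=0$, the advantage equals
$\frac12\Tr(\tau^+-\tau^-)(L-1)\le\frac12\av{|L-1|}=\av{(1-L)_+}$.
\end{proof}

We record the effect of $\ptr_j$ on low powers of $X_j$ and $Y_j$. For
distinct $i,l<j$ we have $(l\,j)(i\,j)=(i\,l)(l\,j)$. Since
$\ptr_jb_{lj}=1/D$, this gives $\ptr_j(b_{lj}b_{ij})=b_{il}/D$. For a fixed
$j$, write $S_l=\sum_{i<j,\,i\ne l}a_{il}b_{il}$ and
$T_l=\sum_{i<j,\,i\ne l}b_{il}$. Then
\begin{equation}\label{eq-moments}
\begin{gathered}
\ptr_jX_j=\frac{Z_j}D,\qquad \ptr_jY_j=\frac{j-1}D,\qquad
\ptr_j(X_jY_j)=Z_j+\frac1D\sum_{l<j}a_{lj}T_l,\\
\ptr_jX_j^2=j-1+\frac1D\sum_{l<j}S_la_{lj},\qquad
\ptr_jY_j^2=j-1+\frac1D\sum_{l<j}T_l .
\end{gathered}
\end{equation}
In particular $\ptr_jX_j^2$ and $\ptr_jY_j^2$ have norm at most
$(j-1)(1+t/D)$.

The adversary controls the $A$ registers, but she is constrained by the
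operator inequality
\begin{equation}\label{eq-casimir}
\sum_{i<j}(a_{ij}-1/d)\ \ge\ -\frac t2\,(d-1/d).
\end{equation}
To see this, let $\{P_u\}$ be an orthonormal basis of the traceless
Hermitian $d\times d$ matrices. Then
$a_{ij}-1/d=\sum_uP_u^{(i)}P_u^{(j)}$ and $\sum_uP_u^2=(d-1/d)\II$, so
(\ref{eq-casimir}) says that $\sum_u(\sum_iP_u^{(i)})^2\ge0$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm-main}(i) and (ii)]
For $t=2$, with $a=a_{12}$ and $b=b_{12}$, Equation~(\ref{eq-L}) gives
$L-1=r^{-1}b\,(a-1/d)(1+b/D)^{-1}$. Thus
$|L-1|\le r^{-1}(1+1/d)(1+b/D)^{-1}$. Since $\av b=1/D$, we have
$\av{(1+b/D)^{-1}}=1$, and the bound in (i) follows.

For (ii) we may assume $t\le r/2$. Then $\|X_j/r\|\le1/2$ and $t/D\le1/4$.
We use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ and $\ln(1+y)\le y$, followed by
(\ref{eq-causal}), (\ref{eq-moments}) and~(\ref{eq-casimir}):
\begin{align*}
\av{-\ln L}
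&\le\sum_j\Bigl\langle\frac{Y_j}D-\frac{X_j}r+\frac{X_j^2}{r^2}\Bigr\rangle
 \le-\frac1{rD}\sum_{i<j}\av{a_{ij}-1/d}+\frac5{4r^2}\binom t2\\
&\le\frac t{2r^2}+\frac{5t(t-1)}{8r^2}\ \le\ \frac{t^2}{r^2}.
\end{align*}
The left side is the relative entropy of the distribution of $L$ with
respect to its reweighting by $L$. Pinsker's inequality gives
$\frac12\av{|L-1|}\le t/r$.
\end{proof}

For (iii) we need the limiting behavior of $\ln L$. Put $\alpha=t/r$. In
the next two lemmas $\alpha$ is assumed to be bounded. The implied
constants may depend on this bound, but not otherwise on $d$, $r$, $t$ or
the adversary.

\begin{lemma}\label{lem-tail}
Let $\Lambda=\max_j|X_j|$. For all $j$ and for $p=1,2,3$,
\[
\av{\Lambda^2}=O(t^{4/3}),\qquad \av{X_j^{2p}}=O(t^{(4p-1)/3}),\qquad
\Bigl\langle\Bigl(\sum_jX_j\Bigr)^2\Bigr\rangle=O(t^2).
\]
The same bounds hold with $Y$ in place of $X$.
\end{lemma}

\begin{proof}
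View $X_1,\dots,X_t$ as a classical random process, and let
$\kappa=1+\alpha$. If $\Pi$ is a joint spectral projector of
$X_1,\dots,X_{j-1}$, then by (\ref{eq-causal}) and~(\ref{eq-moments}),
\[
\av{\Pi X_j^2\Pi}=\av{\Pi(\ptr_jX_j^2)\Pi}\le\kappa t\av\Pi,\qquad
|\av{\Pi X_j\Pi}|\le\alpha\av\Pi .
\]
So, given the past, $X_j$ has second moment at most $\kappa t$ and mean at
most $\alpha$ in absolute value. Splitting $\sum_jX_j$ into a martingale
and a drift shows that its $L^2$ norm is at most $(\sqrt\kappa+\alpha)t$.

Let $m=t^{2/3}$, and let $\nu$ be the number of $j$ with $|X_j|\ge m$.
Given the past, each such event has probability at most $\kappa t/m^2$.
For $u=\lceil6\kappa m\rceil$, a union bound gives
\[
\Pr[\nu\ge u]\le\binom tu\Bigl(\frac{\kappa t}{m^2}\Bigr)^u
\le\Bigl(\frac{e\kappa m}u\Bigr)^u\le2^{-m}.
\]
The values of the $X_j$ fill an interval of integers containing $0$, so
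$\Lambda\le m+\nu$. Hence $\Lambda=O(m)$ except with probability $2^{-m}$,
and $\Lambda\le t$ always. This bounds $\av{\Lambda^2}$, and also gives
$\av{X_j^{2p}}\le O(m^{2p-2})\,\kappa t+t^{2p}2^{-m}$. The argument for $Y$
is identical.
\end{proof}

Set $x_j=X_j/t$ and $y_j=Y_j/(dt)$, so that $X_j/r=\alpha x_j$ and
$Y_j/D=\alpha y_j$. Lemma~\ref{lem-tail} gives
\begin{equation}\label{eq-norms}
\av{x_j^{2p}}^{1/2},\ \av{y_j^{2p}}^{1/2}=O(t^{-p/3-1/6})
\qquad(p=1,2,3).
\end{equation}
With $\varphi(x)=x-\alpha x^2/2$, define
\[
H_j=\sum_{i\le j}\bigl(\varphi(x_i)-\varphi(y_i)\bigr),\qquad
v_j=\frac1{t^2}\sum_{i<j}(a_{ij}-1/d)^2,\qquad V_j=\sum_{i\le j}v_i .
\]
Thus $\alpha H_t$ is the second order approximation to $\ln L$, and $V_t$
will play the role of the accumulated variance of $H_t$. Since
$t^2v_j=(j-1)(1+d^{-2})-2Z_j/d$, the operator $V_j$ is a symmetric function
of $Z_1,\dots,Z_j$. By~(\ref{eq-casimir}),
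\begin{equation}\label{eq-budget}
0\le V_j\le V_t\le\bar v,\qquad\text{where}\quad
\bar v=\frac{t+1}{2t}\,(1-d^{-2}).
\end{equation}
The next lemma adapts the exponential martingale of classical probability
to these non-commuting increments. The point is to order the factors so
that the two new increments are adjacent.

\begin{lemma}\label{lem-wald}
For each fixed real $\theta$, with $z=(\theta^2+\ii\theta\alpha)/2$,
\[
\av{\exp(\ii\theta H_t+zV_t)}=1+O(t^{-1/6}).
\]
\end{lemma}

\begin{proof}
Let $F_j=\exp(\ii\theta H_j+zV_j)$. As $F_1=\II$, it suffices to show that
$\av{F_j}=\av{F_{j-1}}+O(t^{-7/6})$ for $j\ge2$. Put
$f(x)=e^{\ii\theta\varphi(x)}$. Since the symmetric functions commute,
\[
F_j=P\,f(x_j)\bar f(y_j)\,QR,\qquad
P=\prod_{i<j}f(x_i),\quad Q=\prod_{i<j}\bar f(y_i),\quad R=e^{zV_j}.
\]
Here $P$ and $Q$ are unitary, $\|R\|=O(1)$, and none of the three acts on
$B_j$. For $|x|\le1$ we have $f(x)=1+\ii\theta x-zx^2+O(|x|^3)$. Therefore
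$f(x_j)\bar f(y_j)$ equals
\begin{equation}\label{eq-quadratic}
1+\ii\theta(x_j-y_j)-zx_j^2-\bar zy_j^2+\theta^2x_jy_j
\end{equation}
plus a bounded number of terms $f_1(x_j)f_2(y_j)$, where
$|f_1(x)|=O(|x|^p)$, $|f_2(y)|=O(|y|^{p'})$, $0\le p,p'\le3$ and
$p+p'\ge3$. For such a term we apply the Cauchy--Schwarz inequality
\begin{equation}\label{eq-cs}
|\av{O_1O_2}|^2\le\av{O_1O_1^\dagger}\,\av{O_2^\dagger O_2}
\end{equation}
to $O_1=Pf_1(x_j)$ and $O_2=f_2(y_j)QR$. The factors of $O_1$ commute with
each other, as do those of $O_2$. By~(\ref{eq-norms}), the term
contributes $O(t^{-7/6})$ to $\av{F_j}$.

By~(\ref{eq-causal}) we may now apply $\ptr_j$ to~(\ref{eq-quadratic}).
First leave out the three sums over $l$ in~(\ref{eq-moments}). Using
$1/D=\alpha/(dt)$, what remains is
\[
1+\frac1{t^2}\Bigl[(\theta^2+\ii\theta\alpha)\frac{Z_j}d-z(j-1)
-(\bar z+\ii\theta\alpha)\frac{j-1}{d^2}\Bigr]=1-zv_j .
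\]
The sums over $l$ contribute $O(t)$ terms, each with a coefficient of size
$O(1/(Dt^2))=O(t^{-3})$, of the forms
\[
\av{PS_l\cdot a_{lj}QR},\qquad \av{P\cdot T_lQR},\qquad
\av{Pa_{lj}\cdot T_lQR}.
\]
The operator $S_l$ commutes with $P$. It is conjugate to $X_{j-1}$ by a
permutation of the first $j-1$ pairs of registers. This permutation
commutes with the symmetric function $\max_{i<j}X_i^2$, so
$S_l^2\le\max_{i<j}X_i^2\le\Lambda^2$. In the same way $T_l$ commutes with
$Q$ and $R$, and $T_l^2\le\max_iY_i^2$. Applying~(\ref{eq-cs}) at the dots
and using Lemma~\ref{lem-tail}, we see that each of the three expressions
is $O(t^{2/3})$. Their total contribution is $O(t^{-4/3})$.

We conclude that $\av{F_j}=\av{P(1-zv_j)QR}+O(t^{-7/6})$. Finally, $v_j$
commutes with $Q$ and $V_{j-1}$, and $\|v_j\|=O(1/t)$. So $P(1-zv_j)QR$
differs from $PQe^{zV_{j-1}}=F_{j-1}$ by $O(t^{-2})$ in norm.
\end{proof}

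An adaptive adversary can correlate $V_t$ with $H_t$, so
Lemma~\ref{lem-wald} does not say that $H_t$ is asymptotically normal. We
get around this by adding independent noise that uses up the rest of the
variance allowed by~(\ref{eq-budget}).

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-main}(iii)]
Take any sequence of parameters and adversaries with $t\to\infty$. It
suffices to show that $\av{(1-L)_+}\le(1+o(1))\psi(s)$ along a
subsequence. So assume that $\alpha\to\alpha_\infty\in[0,\infty]$ and
$\bar v\to v\in[3/8,1/2]$. Then $s/\alpha\to\sqrt v$. If
$\alpha_\infty=\infty$, then $\psi(s)\to1$ and there is nothing to prove.
Otherwise write $H=H_t$ and $V=V_t$, take $G$ independent of them, and let
\[
H'=H-\frac\alpha2(\bar v-V)+\sqrt{\bar v-V}\;G .
\]
Then $\EE\,e^{\ii\theta H'}=e^{-z\bar v}\av{e^{\ii\theta H+zV}}$. By
Lemma~\ref{lem-wald} and L\'evy's continuity theorem, $H'$ converges in
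distribution to $\sqrt v\,G-\alpha_\infty v/2$.

Suppose $\alpha_\infty>0$, and let
$s_\infty=\lim s=\alpha_\infty\sqrt v$. By Lemma~\ref{lem-tail}, with
probability tending to $1$ both $\max_j|\alpha x_j|$ and
$\max_j|\alpha y_j|$ are at most $1/2$. On this event, (\ref{eq-L}) gives
$|\ln L-\alpha H|=O(\sum_j|x_j|^3+\sum_j|y_j|^3)$. These sums have
expectation $O(t^{-1/6})$ by~(\ref{eq-norms}). Hence
$\av{(1-L)_+}=\av{(1-e^{\alpha H})_+}+o(1)$. Given $H$ and $V$, the mean of
$e^{\alpha H'}$ is $e^{\alpha H}$. By Jensen's inequality,
\[
\av{(1-e^{\alpha H})_+}\le\EE(1-e^{\alpha H'})_+
\ \longrightarrow\
\EE\bigl(1-e^{s_\infty G-s_\infty^2/2}\bigr)_+=\psi(s_\infty)>0,
\]
as required.

Suppose $\alpha_\infty=0$. For $\alpha\le1/2$, the bounds on $\ln(1+x)$
used for (ii) give
\[
1-L\ \le\ -\ln L\ \le\ -\alpha H+\frac{\alpha^2}2
\Bigl(\sum_jx_j^2+\sum_jy_j^2\Bigr).
\]
The two sums have expectation $O(1)$ by~(\ref{eq-norms}). Given $H$ and
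$V$, the mean of $H'$ is at most $H$. So Jensen's inequality gives
$\av{(1-L)_+}\le\alpha\,\EE(-H')_++O(\alpha^2)$. Up to a term of $L^1$ norm
$O(\alpha)$, the variable $H'$ equals
$\sum_jx_j-\sum_jy_j+\sqrt{\bar v-V}\,G$, which is bounded in $L^2$ by
Lemma~\ref{lem-tail}. Thus the sequence $H'$ is uniformly integrable, and
$\EE(-H')_+\to\sqrt{v/(2\pi)}$. We obtain
$\av{(1-L)_+}\le(1+o(1))\,s/\sqrt{2\pi}=(1+o(1))\psi(s)$.
\end{proof}

\section{An attack on every scheme}\label{sec-lower}

Since the ancilla may depend on the key, the adversary does not know its
spectrum. We therefore look for a single test that works against each
operation $E(\rho)=U(\rho\otimes\omega)U^\dagger$ with
$c=\Tr\omega^2\ge1/r$. The advantage against a scheme is the average of
the advantages against its individual operations.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-main}(i)]
Submit the two halves of an antisymmetric state, measure $b_{12}$ on the
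answers, and accept on the outcome $-1$. The mean of $b_{12}$ is $-c$ in
the real experiment and $c/d$ in the blank one. The advantage is
$c(1+1/d)/2\ge(d+1)/(2dr)$.
\end{proof}

For large $t$ the adversary prepares $t$ copies of $\Phi_d$. She keeps one
half of the $j$th copy in $A_j$, submits the other half, and stores the
answer in $B_j$. She then measures the commuting observables
\[
\Gamma=\frac1\sigma\sum_{i<j}g_{ij}\quad\text{and}\quad
N=t^{-3/2}\sum_{i<j}b_{ij},\qquad\text{where }
g_{ij}=(a_{ij}-1/d)\,b_{ij},
\]
and accepts if $\Gamma-N>s/2$. The correction $N$ takes care of ancillas
of large purity, for which $\Gamma$ need not be close to normal.

Write $\EE_1$ and $\EE_0$ for expectations in the real and blank
experiments, and $\tr$ for the normalized trace on $A_1\cdots A_t$. Let
$\chi_\pi=\Tr(\pi\,\omega^{\otimes t})$. For any operator $M$ on the $A$
registers, the isometry $U$ cancels and we have
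\begin{equation}\label{eq-states}
\EE_1[M\pi_B]=\chi_\pi\tr(M\pi_A^{-1}),\qquad
\EE_0[M\pi_B]=\chi_\pi d^{-|\pi|}\tr M .
\end{equation}
We view these as states on the abstract $*$-algebra
$\mathcal A=\lin(A_1\cdots A_t)\otimes\CC[\Sym_t]$, which contains
$\Gamma$, $N$ and their spectral projectors. This algebra also carries the
tracial state $\EE_*$, for which $\EE_*[M\pi_B]$ is $\tr M$ if $\pi$ is the
identity and $0$ otherwise.

Let $m(\pi)$ be the number of points moved by $\pi$, and put $\gamma=c/d$
and $\mu=c\sigma$. Note that $\mu\ge s$ and $\sigma=\Theta(t)$. A cycle of
length $\ell\ge2$ contributes the factor $\Tr\omega^\ell\le c^{\ell/2}$ to
$\chi_\pi$, and $|\pi|\ge m(\pi)/2$. So
\begin{equation}\label{eq-chi}
\chi_\pi\le c^{m(\pi)/2},\qquad\chi_\pi d^{-|\pi|}\le\gamma^{m(\pi)/2}.
\end{equation}

\begin{lemma}\label{lem-clt}
Consider a sequence of triples $(d,t,\omega)$ with $t\to\infty$.
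\begin{enumerate}
\item[(a)] $\EE_0\Gamma^2=\EE_*\Gamma^2=1$. Under $\EE_*$, and under
$\EE_0$ if $\gamma\to0$, $\Gamma$ converges in distribution to $G$.
\item[(b)] Under $\EE_1$, $\Gamma$ has mean $\mu$ and variance $O(1+\mu)$.
If $\mu\to\mu_\infty<\infty$, it converges in distribution to
$G+\mu_\infty$.
\item[(c)] Under both $\EE_0$ and $\EE_1$, $N$ has mean
$t^{-3/2}\binom t2\gamma$ and variance $O(1/t+\gamma^{3/2})$. Also
$\EE_*N^2\le1/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ell$ and expand
$\Gamma^\ell=\sigma^{-\ell}\sum g_{e_1}\cdots g_{e_\ell}$, where the $e_i$
range over pairs of indices. Each product has the form $M\pi_B$, where
$\|M\|\le2^\ell$ and $\pi$ is the product of the transpositions $e_i$.
Regard $(e_1,\dots,e_\ell)$ as a multigraph with ordered edges. Suppose it
has $w$ vertices, of which $w_1$ have degree one. Then $w\le\ell+w_1/2$,
with equality only if all degrees are at most two. There is a bounded
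number of isomorphism types, and each occurs $O(t^w)$ times.

We use three elementary facts. A vertex of degree one is moved by $\pi$.
The product of the edges of a path, in any order, is a single cycle on all
its vertices. Consequently the product of the edges of a cycle of length
at least three is never the identity, as we see by splitting off the last
factor.

Under $\EE_0$ and $\EE_*$, a term with a vertex of degree one vanishes,
because $\Tr_{A_i}(a_{ij}-1/d)=0$. Since
$\tr(a_{ij}-1/d)^2=1-d^{-2}$, the second moment is $1$. For general $\ell$,
the types with $w<\ell$ contribute $O(1/t)$. This leaves disjoint unions of
cycles. If one of the cycles has length at least three, then $\pi$ is not
the identity, and the type contributes $O(\gamma)$ under $\EE_0$
by~(\ref{eq-chi}), and nothing under $\EE_*$. Unions of disjoint double
edges occur only for even $\ell$, and contribute $(\ell-1)!!+O(1/t)$. So
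the moments converge to those of $G$, which proves (a).

Under $\EE_1$ we have $\EE_1g_e=c(1-d^{-2})$ and $\EE_1g_e^2=1-d^{-2}$, so
the mean of $\Gamma$ is $\mu$. Expectations factor over vertex-disjoint
graphs. There are $O(t^3)$ pairs of distinct edges with a common vertex,
and each has covariance $O(c^{3/2})$ by~(\ref{eq-chi}). So the variance is
at most $1+O(tc^{3/2})=O(1+\mu)$.

If $\mu$ is bounded, then $c=O(1/t)$, and by~(\ref{eq-chi}) a type
contributes $O(t^{\,w-\ell-m(\pi)/2})$ to $\EE_1\Gamma^\ell$. Since
$m(\pi)\ge w_1$, this tends to zero unless all degrees are at most two and
$\pi$ fixes every vertex of degree two. By the facts above, the graph is
then a disjoint union of $u$ single edges and $u'$ double edges, with
$u+2u'=\ell$. The number of such sequences is
$(1+o(1))\frac{\ell!}{u!\,u'!\,2^{u'}}\binom t2^{u+u'}$. Hence
\[
\EE_1\Gamma^\ell=\sum_{u+2u'=\ell}\frac{\ell!}{u!\,u'!\,2^{u'}}\,\mu^u+o(1)
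=\EE(G+\mu)^\ell+o(1),
\]
which proves (b).

For (c), in both experiments the $B$ registers hold $t$ copies of
$E(\II/d)$. Each $b_{ij}$ has mean $\gamma$ and variance at most $1$.
Disjoint pairs are independent, and overlapping pairs have covariance
$O(\gamma^{3/2})$ by~(\ref{eq-chi}). Under $\EE_*$ the $b_{ij}$ are
orthonormal.
\end{proof}

Convergence in distribution is too coarse when the advantage tends to
zero. In that range we use the following estimate.

\begin{lemma}\label{lem-small}
If $tc\le1/2$, then for every projector $\Pi\in\mathcal A$,
\[
\EE_1\Pi-\EE_0\Pi=\mu\,\EE_*[\Pi\Gamma]+O(\mu^{3/2}).
\]
\end{lemma}

\begin{proof}
By~(\ref{eq-states}), $\EE_1O-\EE_0O=\EE_*[Oh]$ for all $O\in\mathcal A$,
where $h=\sum_\pi\chi_\pi(\pi_A-d^{-|\pi|})\pi_B$. The identity contributes
nothing to $h$, and the transpositions contribute $\mu\Gamma$. Call the
rest $h'$. Its terms are orthogonal under $\EE_*$, and at most $t^m$
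permutations move exactly $m$ points. So by~(\ref{eq-chi}),
\[
\EE_*[h'^\dagger h']=\sum_{m(\pi)\ge3}\chi_\pi^2\,(1-d^{-2|\pi|})
\le\sum_{m\ge3}(tc)^m=O(\mu^3).
\]
The Cauchy--Schwarz inequality now bounds $\EE_*[\Pi h']$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm-main}(ii) and (iii)]
We show that the advantage of the test is at least $(1-o(1))\psi(s)$,
uniformly in $d$, $r$ and $\omega$ with $c\ge1/r$. Averaging over the key
then gives (iii). As before, it suffices to treat sequences with
$t\to\infty$ along which $\mu\to\mu_\infty\in[0,\infty]$ and
$\gamma\to\gamma_\infty$. We use Lemma~\ref{lem-clt} in each of three
cases.

Suppose $\mu_\infty=0$. Then $s\to0$. Let $\Pi$ be the projector onto
$\Gamma-N>s/2$. Under $\EE_*$ the pair $(\Gamma,N)$ converges in
distribution to $(G,0)$, and $\Gamma$ is bounded in $L^2$. So
$\EE_*[\Pi\Gamma]\to\EE\,G_+=1/\sqrt{2\pi}$. By Lemma~\ref{lem-small} the
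advantage is $(1+o(1))\mu/\sqrt{2\pi}$, and
$\mu/\sqrt{2\pi}\ge s/\sqrt{2\pi}\ge\psi(s)$.

Suppose $0<\mu_\infty<\infty$. Then $\gamma=O(1/t)$, so $N\to0$ in
probability in both experiments. The advantage is
$\Pr[s/2-\mu<G\le s/2]+o(1)$. Since $\mu\ge s$, this probability is at
least $\max\{\psi(s),\psi(\mu)/2\}$. In particular it is bounded away from
zero, so the additive error is also a relative one.

Suppose $\mu_\infty=\infty$. In the real experiment, Chebyshev's
inequality gives $\Gamma/\mu\to1$ and $N/\mu\to0$ in probability. Since
$s/2\le\mu/2$, the test accepts with probability tending to $1$. Now
consider the blank experiment. If $\gamma_\infty>0$, then $N\to\infty$ in
probability while $\EE_0\Gamma^2=1$, so the acceptance probability tends
to $0$. If $\gamma_\infty=0$, then $N$ has nonnegative mean and vanishing
variance, so the acceptance probability is at most $\Pr[G>s/2]+o(1)$. In
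either case the advantage is at least $\Pr[G\le s/2]-o(1)$, and
$\Pr[G\le s/2]\ge\max\{\psi(s),1/2\}$. This completes (iii).

By (iii) there is an absolute $t_0$ such that for $t\ge t_0$ the advantage
is at least $\psi(s)/2=\Omega(\min\{1,t/r\})$. For $2\le t<t_0$, the attack
of part (i) has advantage at least $1/(2r)\ge t/(2t_0r)$. This proves
(ii).
\end{proof}

\section{Length of key and length of ciphertext}\label{sec-key}

The Haar scheme has a continuous key. We now make the key finite by random
sampling, a method familiar from approximate randomization~\cite{HLSW}.
The ancilla enters the required number of keys only through a logarithm.

\begin{lemma}\label{lem-sample}
Let $0<\delta<1$, and let $K$ be an integer greater than
$3\delta^{-2}(d^{2t}+1)\ln(2(d^2r)^t)$. There are unitaries
$U_1,\dots,U_K$ on $\CC^{dr}$ such that the leakage of the uniform
distribution on $E_{U_1},\dots,E_{U_K}$ exceeds that of the Haar scheme by
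at most $2\delta$.
\end{lemma}

\begin{proof}
The matrix Chernoff bound~\cite[Theorem~1.1]{Tropp} implies the following.
If $M$ is a random $w\times w$ matrix with $0\le M\le R\,\II$ and
$\EE M=\II$, then the average of $K$ independent copies of $M$ is within
$\delta$ of $\II$ in norm, except with probability at most
$2w\,e^{-\delta^2K/(3R)}$. We apply this to
\[
M=(L+1)^{-1/2}\bigl(C(E_U)^{\otimes t}+1\bigr)(L+1)^{-1/2}
\]
with $U$ Haar random. Here $w=(d^2r)^t$, and since $\|C(E_U)\|=d^2$ we may
take $R=d^{2t}+1$. So for some choice of the $U_k$, the operator
$L'=K^{-1}\sum_kC(E_{U_k})^{\otimes t}$ satisfies $L'-L\le\delta(L+1)$. For
every adversary, $\Tr\tau^+(L'-L)\le\delta\av{L+1}=2\delta$. The blank
experiment is the same for the two schemes.
\end{proof}

The next lemma is an approximate counterpart of the key bound in
Ref.~\cite[Theorem~3.4]{NS}. Bounds of this kind are known (see
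Ref.~\cite{DD}). We include a short proof that allows key-dependent
ancillas.

\begin{lemma}\label{lem-keys}
A scheme with $K$ keys and leakage at most $\eps<1$ on $t$ messages of
dimension $d$ has $K\ge(1-\eps)^2d^{2t}$.
\end{lemma}

\begin{proof}
Submit halves of $t$ copies of $\Phi_d$. The real experiment yields
$\rho=\sum_kp_k\rho_k$, where $p_k$ is the probability of the key $k$. The
blank experiment yields a product state $\rho'=\II/d^t\otimes\eta$. Let
$F(\rho,\rho')=\Tr(\sqrt{\rho'}\rho\sqrt{\rho'})^{1/2}$ be the fidelity.
Decrypting with the key $k$ maps $\rho_k$ to $\Phi_d^{\otimes t}$ and
$\rho'$ to some $\II/d^t\otimes\eta_k$, and these two states have fidelity
$d^{-t}$. So $F(\rho_k,\rho')\le d^{-t}$. The function
$M\mapsto\Tr\sqrt M$ is subadditive on positive semi-definite matrices,
and $1-F$ is at most the trace distance. Hence
\[
1-\eps\le F(\rho,\rho')\le\sum_k\sqrt{p_k}\,F(\rho_k,\rho')
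\le\sqrt K\,d^{-t}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm-main}, these lemmas show that one scheme is
nearly optimal in both resources.

\begin{theorem}\label{thm-both}
Let $n\ge1$, $t\ge2$ and $0<\eps\le1/2$. There is a scheme for $n$-qubit
messages with leakage at most $\eps$ on $t$ messages that uses
$\lceil\log(4t/\eps)\rceil$ ancilla qubits per message and a uniform key
of $2nt+O(\log(nt/\eps))$ bits. Every $(2^n,r)$-scheme with leakage at
most $\eps$ on $t$ messages has $\log r\ge\log(t/\eps)-O(1)$ and at least
$2^{2nt-2}$ keys.
\end{theorem}

\begin{proof}
For the first claim, use Theorem~\ref{thm-main}(ii) and
Lemma~\ref{lem-sample} with $\delta=\eps/4$ and $K$ a power of two. The
lower bound on the number of keys is Lemma~\ref{lem-keys}. It remains to
show that $t/r=O(\eps)$. If $\eps<c_0$, this follows from
Theorem~\ref{thm-main}(ii). If $c_0\le\eps\le1/2$, we need only
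$t/r=O(1)$. This follows from Theorem~\ref{thm-main}(iii) for large $t$,
and is trivial for bounded $t$.
\end{proof}

The scheme in Theorem~\ref{thm-both} is not explicit. Since only
$\EE\,C(E_U)^{\otimes t}$ enters the analysis, any exact unitary
$t$-design has the same leakage as the Haar scheme, but it may need a
longer key.

We end with the special case in which the ancilla is a public classical
nonce, so that
\[
E_k(\rho)=\sum_{x=1}^rq_k(x)\,U_{k,x}\,\rho\,U_{k,x}^\dagger
\otimes\ketbra xx
\]
for some distributions $q_k$ and unitaries $U_{k,x}$ on $\CC^d$. Here the
familiar birthday attack applies. The adversary submits halves of copies
of $\Phi_d$ and reads the nonces. She rejects if they are all distinct.
Otherwise she measures $a_{ij}b_{ij}$ on the first pair with equal nonces,
and accepts on the outcome $+1$. In the real experiment the registers
$A_iB_i$ and $A_jB_j$ then hold the same pure state, so she accepts with
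certainty. In the blank experiment she accepts with probability
$(1+d^{-2})/2\le5/8$. A repeated nonce is least likely when $q_k$ is
uniform, so her advantage is at least
$\frac38(1-e^{-t(t-1)/(2r)})$. Leakage $\eps\le1/4$ thus requires a nonce
of $2\log t+\log(1/\eps)-O(1)$ bits. A general invertible operation needs
$\log t-O(1)$ fewer qubits than this.

\end{document}
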